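\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{Recovery or Collapse: A Sharp Threshold for K-Means Biclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-diagonal biclustering divides the rows and columns of a matrix into $k$ matched groups. Fraiman and Li formulated this task as the minimization of a $k$-means risk in which each squared distance is divided by the number of columns involved. In this paper, we ask whether the minimizer of this risk finds the biclusters that generated the data. For large Gaussian matrices with standard deviation $1$ inside $k$ equal biclusters and $\tau>1$ outside, we determine the exact threshold in $\tau$ for every $k$. Above it, the minimizer classifies every row and column correctly. Below it, $k-1$ of the estimated biclusters consist of a single column. The threshold is about $1.78$ for $k=2$ and grows like $0.65\,k^{4/3}$. We also find the exact threshold when a minimum number of columns is imposed on each bicluster. For large $k$, a minimum of $(2+o(1))\log k/\log\frac{1+\tau^2}{2\tau}$ columns is necessary and sufficient for recovery. Finally, we show that when all blocks have the same variance, the unconstrained minimizer has a single-column bicluster however far apart the block means are.
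\end{abstract}

\section{Introduction}\label{sec:intro}
A data matrix often contains groups of rows that resemble each other only on some of the columns. For example, tissues of one cancer type may agree closely on one set of genes and vary widely on the others. Biclustering looks for such groups of rows together with their columns \citep{madeira2004}. \citet{fraiman2020} proposed a version of $k$-means for this task. The columns are partitioned into $k$ groups, each cluster center is defined on one group, and each squared distance is divided by the size of that group. One purpose of the division is to avoid the extremely thin biclusters that the Euclidean norm produces. They proved that the risk of the empirical minimizer converges to the optimal risk. This does not say which biclusters attain the optimal risk, and that is the question we study.

The earlier work closest to this question falls into three groups:
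\begin{enumerate}
\item \emph{Theory for the normalized risk.} \citet{matabuena2022} extended the convergence of the risk to kernels and Hilbert spaces. \citet{fraiman2021} studied a supervised version in which the row classes are given. Their Corollary 3 shows that if the variance is smaller inside the biclusters than outside, by any amount, then the true column partition minimizes the supervised risk. We use the Gaussian case of the same model, with unknown row classes.
\item \emph{Clustering on subsets of features.} \citet{friedman2004} observed that a criterion that is linear in the feature weights puts all the weight on one feature, and they added an entropy penalty to prevent this. The projected clustering method of \citet{aggarwal1999} also normalizes distances by dimension, and it requires at least two features per cluster. In these methods features may be left unused. In biclustering every column must be assigned, so making one group thin contaminates another.
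\item \emph{Recovery of true labels.} Guarantees are known for other biclustering criteria when the blocks differ in mean \citep{chen2016,flynn2020}. On the negative side, hard assignment is known to bias parameter estimates \citep{bryant1978}, and \citet{lederman2026} showed that Lloyd's algorithm can stall at almost any partition in high dimension. The failure that we describe concerns the global minimizer and does not depend on an algorithm.
\end{enumerate}

The answer comes from a competition between two effects. A distance computed from many columns is nearly deterministic, whereas a distance computed from one column is often small by chance. Each row pays only its smallest distance, so thin groups lower the risk. On the other hand, the columns removed from these groups must go elsewhere, and some class of rows is then left without a suitable group. We solve this trade-off exactly. To our knowledge, no earlier result identifies the minimizer of the unsupervised risk.

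We make three contributions:
\begin{enumerate}
\item In every Gaussian block model, we prove that each optimal column group either has the smallest permitted size or contains a positive fraction of all columns. Single columns occur whenever the variances are equal. They also occur in the large-matrix limit of all three simulation designs of \citet{fraiman2020}.
\item For biclusters of low variance, we prove that the minimizer is either exactly correct or completely collapsed. We give an explicit equation for the threshold between these outcomes, for every $k$ and every minimum group size $w$.
\item We find the growth of the threshold in $k$, and the smallest $w$ that restores recovery, both with sharp constants.
\end{enumerate}

Section \ref{sec:results} defines the model and states the three theorems. Sections \ref{sec:structure}, \ref{sec:threshold}, and \ref{sec:growth} prove them in turn. Section \ref{sec:discussion} discusses what they mean for the alternating $k$-means algorithm.

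\section{Problem Formulation and Main Results}\label{sec:results}
Let $\mathbf{X}$ be an $n\times m$ matrix whose rows $X_1,\dots,X_n$ are independent copies of $X=(x_1,\dots,x_m)\sim\mu$, and let $\mu_n$ be their empirical distribution. For a set of columns $I$, write $X(I)=(x_l)_{l\in I}$. The dimensionality-normalized norm on $\mathbb{R}^I$ is given by $\|y\|_{dn}^2=\|y\|_2^2/|I|$. For a column partition $\bI=(I_1,\dots,I_k)$ and centers $\bc=(c_1,\dots,c_k)$ with $c_j\in\mathbb{R}^{I_j}$, the clustering risk under a distribution $\nu$ is
\[
W(\bI,\bc,\nu)=\int\min_{1\le j\le k}\|x(I_j)-c_j\|_{dn}^2\,d\nu(x).
\]
Let $\mathcal{P}_w$ be the set of column partitions in which every group has at least $w$ columns. The original problem is the case $w=1$. Define
\[
W(\bI,\nu)=\inf_{\bc}W(\bI,\bc,\nu),\qquad W_w^*(\nu)=\min_{\bI\in\mathcal{P}_w}W(\bI,\nu).
\]
A pair $(\bI,\bc)$ with $\bI\in\mathcal{P}_w$ is a \emph{$\delta$-minimizer} if $W(\bI,\bc,\mu_n)\le W_w^*(\mu_n)+\delta$, and an \emph{empirical risk minimizer} if this holds with $\delta=0$. Its row groups $J_1,\dots,J_k$ are formed by sending each row to a nearest center, with ties broken arbitrarily.

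We work with the \emph{Gaussian block model}, defined as follows:
\begin{enumerate}
\item The columns are divided into classes $I_1^*,\dots,I_k^*$ with $|I_v^*|/m\to q_v>0$. The class of column $l$ is denoted by $v(l)$.
\item Each row has a random class $U$, with $\Prob(U=u)=p_u>0$ for $1\le u\le k$. The set of rows of class $u$ is denoted by $J_u^*$.
\item Given $U=u$, the entries are independent and $x_l\sim\mathcal{N}(M_{uv(l)},S_{uv(l)}^2)$, where all $S_{uv}>0$.
\end{enumerate}
The numbers $k\ge2$ and $w\ge1$ and the parameters $p,q,M,S$ are fixed, while
\[
n,m\to\infty,\qquad \log m=o(n),\qquad \log n=o(m).
\]
An event holds \emph{with high probability} if its probability tends to one in this limit.

Our first result restricts the shape of the optimal biclusters.

\begin{theorem}\label{thm:structure}
In every Gaussian block model there is an $\eta>0$ such that, with high probability, each column group of each $\eta$-minimizer has either exactly $w$ columns or at least $\eta m$ columns. When $w=1$, one can choose $\eta$ so that each $\eta$-minimizer also has a single-column group, in any of the following cases:
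\begin{enumerate}
\item Some row of the matrix $S$ is constant, and $M$ is arbitrary.
\item The matrix $M$ is diagonal, and $\max_{u,v}S_{uv}/\min_{u,v}S_{uv}<(k-2)/\sqrt{\pi}$.
\item $k=2$, $p=(0.3,0.7)$, $q=(0.2,0.8)$, $S_{12}=S_{21}=1\le S_{11}=S_{22}\le1.3$, and $|M_{1v}-M_{2v}|\le0.3$ for $v=1,2$.
\end{enumerate}
\end{theorem}

The first two cases allow arbitrarily large differences between means. The third contains the block parameters of all the simulations in \citet{fraiman2020}.

We now turn to a model that is favorable to the risk. The \emph{variance block model} with ratio $\tau>1$ has
\[
p_u=q_v=1/k,\qquad M=0,\qquad S_{uu}=1,\qquad S_{uv}=\tau\quad(u\ne v).
\]
We call a biclustering \emph{exact} if, after relabeling, $I_j=I_j^*$ and $J_j=J_j^*$ for all $j$. We call it \emph{collapsed} if $k-1$ of its column groups have exactly $w$ columns each. A collapsed biclustering misclassifies a fraction $1-1/k-o(1)$ of the columns, as random guessing does.

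Let $Q,Q_1,Q_2,\dots$ be independent with distribution $\chi_w^2/w$. Put $b=(1+(k-1)\tau^2)/k$ and
\begin{equation}\label{eq:Phi}
\Phi_{k,w}(\tau)=\frac{k-1}{k}\,\E\min\{Q_1,\tau^2Q_2,\dots,\tau^2Q_{k-1},b\}+\frac1k\,\E\min\{\tau^2Q_1,\dots,\tau^2Q_{k-1},b\}.
\end{equation}
This function is continuous, strictly increasing, and unbounded on $[1,\infty)$, and $\Phi_{k,w}(1)<1$. Hence there is a unique $\tau_{k,w}>1$ with
\[
\Phi_{k,w}(\tau_{k,w})=1.
\]
For instance, numerical evaluation gives $\tau_{2,1}\approx1.78$. Our main result is that $\tau_{k,w}$ is the recovery threshold.

\begin{theorem}\label{thm:threshold}
In the variance block model, $W_w^*(\mu_n)\to\min\{1,\Phi_{k,w}(\tau)\}$ in probability, and with high probability every empirical risk minimizer is either exact or collapsed. More precisely:
\begin{enumerate}
\item If $\tau>\tau_{k,w}$, then with high probability every empirical risk minimizer is exact.
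\item If $\tau<\tau_{k,w}$ and $\delta_n\to0$, then with high probability every $\delta_n$-minimizer is collapsed.
\end{enumerate}
\end{theorem}

The last result describes the threshold when there are many biclusters.

\begin{theorem}\label{thm:growth}
The thresholds $\tau_{k,w}$ have the following properties:
\begin{enumerate}
\item For fixed $w$ and $k\to\infty$, we have $\tau_{k,w}\sim C_wk^{\frac{2(w+1)}{w(w+2)}}$, where $C_w$ is given in \eqref{eq:Cw}. In particular,
\[
\tau_{k,1}\sim\Big(\frac{8}{3\pi^2}\Big)^{1/3}k^{4/3}.
\]
\item For fixed $k$, the sequence $\tau_{k,w}$ is nonincreasing in $w$ and tends to $1$. For fixed $\tau>1$, the smallest $w$ with $\tau>\tau_{k,w}$ is
\[
(2+o(1))\,\frac{\log k}{\log\frac{1+\tau^2}{2\tau}}\qquad\text{as }k\to\infty.
\]
\end{enumerate}
\end{theorem}

\section{Proof of the Structure Result}\label{sec:structure}
We write $D_j=\|X(I_j)-c_j\|_{dn}^2$, and $Z$ denotes a standard normal variable. The first lemma reduces the problem to the population risk. Its proof adapts the Rademacher argument of \citet{biau2008} for $k$-means.

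\begin{lemma}\label{lem:uniform}
In every Gaussian block model, $\max_{\bI}|W(\bI,\mu_n)-W(\bI,\mu)|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $x^B$ be obtained by clipping each coordinate of $x$ to $[-B,B]$, and let $\nu^B$ be the image of $\nu$ under this map. Clipping changes $\min_j\|x(I_j)-c_j\|_{dn}$ by at most $\max_j\|(x-x^B)(I_j)\|_{dn}$. By Minkowski's inequality,
\[
\big|W(\bI,\nu)^{1/2}-W(\bI,\nu^B)^{1/2}\big|^2\le k\max_l\int(x_l-x_l^B)^2\,d\nu(x).
\]
For $\nu=\mu$, the right side is a number $\varepsilon(B)>0$ that does not depend on $m$ and tends to $0$ as $B\to\infty$. For $\nu=\mu_n$, it is at most $2\varepsilon(B)$ with high probability. This follows from Bernstein's inequality for sub-exponential variables and a union bound, since $\log m=o(n)$. As $W(\bI,\mu)$ is uniformly bounded, it suffices to prove the lemma for the clipped distributions with $B$ fixed.

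For clipped data we may restrict all center coordinates to $[-B,B]$. Let $\mathcal{G}$ consist of the zero function and the functions $(x_l-c)^2$ with $l\le m$ and $|c|\le B$. For independent random signs $\epsilon_i$, let $\mathcal{R}(\mathcal{F})=\E\sup_{f\in\mathcal{F}}n^{-1}\sum_i\epsilon_if(X_i^B)$. We use the standard properties of $\mathcal{R}$ \citep[Chapter 26]{shalev2014}. Expanding the square and applying the maximal inequality for finite classes gives $\mathcal{R}(\mathcal{G})=O(B^2\sqrt{\log(2m)/n})$, and taking the convex hull does not change $\mathcal{R}$. The identity $2\min(f,g)=f+g-|f-g|$ and the contraction principle show that the class of pairwise minima from $\mathcal{F}_1$ and $\mathcal{F}_2$ has average at most $\mathcal{R}(\mathcal{F}_1)+\mathcal{R}(\mathcal{F}_2)$. Every loss function is a minimum of $k$ members of the convex hull of $\mathcal{G}$. Symmetrization therefore gives
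\[
\E\sup_{\bI,\bc}|W(\bI,\bc,\mu_n^B)-W(\bI,\bc,\mu^B)|\le4k\,\mathcal{R}(\mathcal{G})\to0.\qedhere
\]
\end{proof}

The second lemma excludes groups of intermediate size.

\begin{lemma}\label{lem:gap}
There is an $\eta_0>0$ such that, for all large $m$, no $\bI\in\mathcal{P}_w$ with $W(\bI,\mu)\le W_w^*(\mu)+\eta_0$ has a group with $w<|I_j|<\eta_0m$.
\end{lemma}

\begin{proof}
Suppose otherwise. Along a sequence $m\to\infty$ there are then $\bI\in\mathcal{P}_w$ and $\bc$ such that, after relabeling,
\begin{equation}\label{eq:bad}
W(\bI,\bc,\mu)\le W_w^*(\mu)+o(1),\qquad w<|I_1|=o(m),\qquad |I_k|\ge m/k.
\end{equation}
Put $Y=\min_{j\ge2}D_j$. For $A\subset I_1$ with $|A|\ge w$, put $D_A=|A|^{-1}\sum_{l\in A}(x_l-c_{1l})^2$. We can shrink the first group to $A$ by moving $I_1\setminus A$ into $I_k$ and giving the moved columns center coordinate $0$. This increases $D_k$ by at most $(k/m)\sum_{l\in I_1}x_l^2$. The new partition belongs to $\mathcal{P}_w$, and its risk is at most
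\begin{equation}\label{eq:shrink}
\E\min(Y,D_A)+o(1).
\end{equation}

We make two reductions that preserve \eqref{eq:bad}. First, $D_1$ is the average of $D_A$ over the subsets $A\subset I_1$ of size $w+1$. By concavity, one of them satisfies $\E\min(Y,D_A)\le\E\min(Y,D_1)$. Shrinking to it, we may assume $|I_1|=w+1$. Second, along a subsequence each $\|c_j\|_{dn}$ is bounded or tends to infinity. Considering separately whether $\|X(I_j)\|_{dn}\le\|c_j\|_{dn}/2$ or not, we get
\[
\|X(I_j)\|_{dn}^2\le D_j+\frac{4\|X(I_j)\|_{dn}^4}{\|c_j\|_{dn}^2}.
\]
Since $\E\|X(I_j)\|_{dn}^4\le\max_l\E x_l^4$, replacing a diverging center by $0$ costs $o(1)$. We may thus assume that all $\|c_j\|_{dn}$ are bounded.

For the resulting pair, define $Y$ as before and let $\xi=X(I_1)-c_1\in\mathbb{R}^{w+1}$. Set
\[
g(\xi,y)=\min\Big(y,\frac1{w+1}\sum_l\xi_l^2\Big)-\frac1{w+1}\sum_{h=1}^{w+1}\min\Big(y,\frac1w\sum_{l\ne h}\xi_l^2\Big).
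\]
This function is continuous, and it is nonnegative by concavity. For each $A$ of size $w$, the quantity \eqref{eq:shrink} is at least $W_w^*(\mu)$. Together with \eqref{eq:bad}, this gives $\E g(\xi,Y)\to0$.

Now condition on $U=1$, so that $\xi$ and $Y$ are independent. The vector $\xi$ is Gaussian with bounded mean and one of finitely many nonsingular covariance matrices, and $Y$ has bounded mean. If $D_j\le\varepsilon$, then at least half of the columns $l\in I_j$ satisfy $(x_l-c_{jl})^2\le2\varepsilon$. Markov's inequality therefore gives $\Prob(Y\le\varepsilon\mid U=1)=O(\sqrt\varepsilon)$, uniformly in $m$. Along a subsequence, $(\xi,Y)$ converges in distribution to an independent pair $(\xi_\infty,Y_\infty)$, where $\xi_\infty$ has full support and $0<Y_\infty<\infty$ almost surely. For each $y>0$, the function $g(\cdot,y)$ equals $y/(w+1)>0$ at $(\sqrt{(w+1)y},0,\dots,0)$. Hence
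\[
\liminf\E g(\xi,Y)\ge p_1\,\E g(\xi_\infty,Y_\infty)>0,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
The first statement follows from Lemmas \ref{lem:uniform} and \ref{lem:gap}, for any $\eta<\eta_0$.

Now let $w=1$, $\sigma_u=\min_vS_{uv}$, and $W_0=\sum_up_u\sigma_u^2$. For every real $a$, the variable $|Z-a|$ stochastically dominates $|Z|$. Thus, given $U=u$, the $D_j$ are independent and stochastically dominate $\sigma_u^2\chi^2_{|I_j|}/|I_j|$. If all groups have at least $\eta_0m$ columns, it follows that $W(\bI,\mu)\ge W_0-o(1)$. By the two lemmas, it is enough to show that $\limsup W_1^*(\mu)<W_0$ and then take $\eta$ small.

In case 1, suppose that row $k$ of $S$ is constant. For $j<k$, let $I_j$ be one column from a class $v$ with $S_{jv}=\sigma_j$, and let $c_j=M_{jv}$. Let $I_k$ contain the other columns, centered at the mean of row class $k$. A row of class $j<k$ has expected loss at most $\sigma_j^2$. A row of class $k$ has limiting expected loss at most $\E[\min(\sigma_k^2,D_1)\mid U=k]<\sigma_k^2$.

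In case 2, take $k-1$ single columns from distinct classes, with centers $0$. For every row class, at least $k-2$ of these columns have mean zero. The Gaussian tail is log-concave, so $\Prob(|Z|>z)\le e^{-z\sqrt{2/\pi}}$. The minimum of $k-2$ independent copies of $Z^2$ therefore has mean at most $\pi/(k-2)^2$. The risk is at most $\pi\max S_{uv}^2/(k-2)^2<\min S_{uv}^2\le W_0$.

In case 3, we have $W_0=1$. Let $I_1$ be one column of class $1$, with center $M_{21}$. Let $I_2$ contain the other columns, centered at the mean of row class $1$. For a row of class $1$, $D_2$ converges in $L^1$ to a constant that is at most $0.2\cdot1.69+0.8=1.138$. For a row of class $2$, $D_1$ is distributed as $Z^2$, and the limit of $D_2$ is at most $0.2+0.8\cdot1.69+0.09<2$. Since
\[
\E\min(Z^2,2)=1-\frac{2}{e\sqrt\pi}+\Prob(Z^2>2)<0.75,
\]
the limiting risk is at most $0.3\cdot1.138+0.7\cdot0.75<0.87$.
\end{proof}

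\section{Proof of the Threshold Result}\label{sec:threshold}
From now on we consider the variance block model. Put
\[
t=\tau^2,\qquad G(y)=\Prob(Q>y),\qquad H(y)=\Prob(tQ>y),\qquad F=1-H.
\]
Note that $G\le H$ and $\int_0^\infty G=1$. All integrals are with respect to $y$. We call a group \emph{thin} if it has $w$ columns and \emph{wide} if it has at least $\eta_0m$ columns.

For each $0\le s\le k-1$ there is a natural partition with $s$ thin groups. Take one thin group from each of the first $s$ column classes, merge the rest of these classes with class $s+1$, and keep the other $k-s-1$ classes as they are. With all centers zero, the law of large numbers shows that the risk converges to $\Phi_s$, where
\begin{equation}\label{eq:Phis}
k\Phi_s=s\int_0^{b_s}GH^{s-1}+\int_0^{b_s}H^s+(k-s-1)\int_0^1H^s,\qquad b_s=\frac{1+st}{s+1}.
\end{equation}
In particular, $\Phi_0=1$ and $\Phi_{k-1}=\Phi_{k,w}(\tau)$. We first show that no other arrangement of $s$ thin groups does better.

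\begin{lemma}\label{lem:arrangement}
For any sequence of partitions with $s$ thin and $k-s$ wide groups, $\liminf W(\bI,\mu)\ge\Phi_s$. If $s=0$ and $W(\bI,\mu)\to1$, then $\max_j|I_j\triangle I_j^*|=o(m)$ after relabeling.
\end{lemma}

\begin{proof}
Since $|Z-a|$ stochastically dominates $|Z|$ and the entries are independent given $U$, the centers $\bc=0$ are optimal for every partition. Let $r=k-s$, and let $I_1,\dots,I_r$ be the wide groups. Passing to a subsequence, we may assume that the class composition of each thin group is fixed, and that $k|I_j\cap I_v^*|/m\to\alpha_{jv}$ for $j\le r$. Then $\sum_j\alpha_{jv}=1$ for every $v$. Put
\[
\pi_{jv}=\frac{\alpha_{jv}}{\sum_{v'}\alpha_{jv'}},\qquad a_u=\max_{j\le r}\pi_{ju}.
\]
Given $U=u$, we have $D_j\to t-(t-1)\pi_{ju}$ in $L^1$ for $j\le r$. Let $T$ be the minimum of $D_j$ over the thin groups, with $T=\infty$ if there are none. Then
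\begin{equation}\label{eq:limit}
kW(\bI,\mu)\to\sum_{u=1}^k\E\big[\min\{T,\,t-(t-1)a_u\}\mid U=u\big].
\end{equation}
If $s=0$, this limit is at least $k$, with equality only if every $a_u=1$. In that case $(\pi_{jv})$ is a permutation matrix, and so is $(\alpha_{jv})$. This proves both statements for $s=0$. For $s\ge1$ we bound \eqref{eq:limit} in three steps.

\emph{Step 1: each thin group may be taken from one class.} Given $U=u$, a thin group has
\[
D_j=\frac1w\sum_{l\in I_j}S_{uv(l)}^2Z_l^2=Q\sum_{l\in I_j}\omega_lS_{uv(l)}^2,\qquad Q=\frac1w\sum_{l\in I_j}Z_l^2,\qquad\omega_l=\frac{Z_l^2}{wQ},
\]
where the $Z_l$ are independent standard normal variables. The weights $\omega_l$ sum to one, have mean $1/w$, and are independent of $Q$. By concavity, for every $y$ and $u$,
\[
\E[\min(y,D_j)\mid U=u]\ge\frac1w\sum_{l\in I_j}\E\min(y,S_{uv(l)}^2Q).
\]
Integrate over the other groups and sum over $u$. For some $l\in I_j$, replacing the group by $w$ columns of class $v(l)$ does not increase \eqref{eq:limit}. We do this for each thin group in turn. Let $s_u$ be the resulting number of thin groups of class $u$, so that $\sum_us_u=s$. The limit \eqref{eq:limit} is then at least $\sum_u\psi_u(a_u)$, where
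\[
\psi_u(a)=\int_0^{t-(t-1)a}G^{s_u}H^{s-s_u}.
\]
Each $\psi_u$ is decreasing and concave on $[0,1]$.

\emph{Step 2: the cost of assigning every column.} Let $\theta=1/(s+1)$. We claim that
\begin{equation}\label{eq:budget}
\sum_u(a_u-\theta)_+\le(r-1)(1-\theta).
\end{equation}
Let $A=\{u:a_u>\theta\}$. The claim is clear if $|A|\le r-1$. Otherwise put $d=|A|-r+1\ge1$. The claim is then equivalent to
\[
\sum_{u\in A}a_u\le r-1+d\theta.
\]
Split $A$ into sets $A_1,\dots,A_r$ such that $a_u=\pi_{ju}$ for $u\in A_j$. Each $A_j$ contributes at most $1$ to the sum, so we are done if one of them is empty. If none is empty, then $\sum_{u\in A_j}\alpha_{ju}\le|A_j|\le d$ for every $j$. Put $z_j=\sum_{v\notin A}\alpha_{jv}$, and note that $\sum_jz_j=k-|A|=s+1-d$. Hence
\[
\sum_{u\in A_j}\pi_{ju}\le\frac{d}{d+z_j}=1-\frac{z_j}{d+z_j}\le1-\theta z_j.
\]
Summing over $j$ gives the bound $r-\theta(s+1-d)=r-1+d\theta$, which proves \eqref{eq:budget}.

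\emph{Step 3: combining the bounds.} Let $\zeta_u=(a_u-\theta)_+/(1-\theta)\in[0,1]$, so that $\sum_u\zeta_u\le r-1$. We have $t-(t-1)\theta=b_s$ and $G\le H$. Monotonicity and concavity of $\psi_u$ therefore give
\[
\psi_u(a_u)\ge(1-\zeta_u)\psi_u(\theta)+\zeta_u\psi_u(1)\ge\psi_u(\theta)-\zeta_u\int_1^{b_s}H^s.
\]
By Bernoulli's inequality, $\sum_u(G/H)^{s_u}\ge k-s(1-G/H)=r+sG/H$. Consequently
\[
\sum_u\psi_u(a_u)\ge s\int_0^{b_s}GH^{s-1}+r\int_0^{b_s}H^s-(r-1)\int_1^{b_s}H^s=k\Phi_s.\qedhere
\]
\end{proof}

Next we show that a partial collapse is never optimal. If it is at least as good as the true partition, then one more thin group is strictly better.

\begin{lemma}\label{lem:cascade}
If $1\le s\le k-2$ and $\Phi_s\le1$, then $\Phi_{s+1}<\Phi_s$. Consequently, $\Phi_s>\min\{\Phi_0,\Phi_{k-1}\}$ for all $1\le s\le k-2$.
\end{lemma}

\begin{proof}
Put $d=k-s-2\ge0$ and $\delta=b_{s+1}-b_s>0$. A direct computation gives $b_s-1=s(s+2)\delta$. Define
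\[
f=F(1)\in(0,1),\qquad R=\int_{b_s}^\infty G,\qquad A=\int_0^{b_s}(sG+1)F+d\int_0^1F.
\]
The function $K(y)=\mathbf{1}_{\{y\le1\}}-G(y)$ is nonnegative on $[0,1]$ and negative afterwards, and $\int_0^{b_s}K=R$. Since $F$ is increasing and $H$ is decreasing,
\begin{equation}\label{eq:crossing}
\int_0^{b_s}KF\le fR,\qquad\int_0^{b_s}KH^s\ge H(1)^sR.
\end{equation}

We first use the assumption $\Phi_s\le1$. Inserting $H^j\ge1-jF$ into \eqref{eq:Phis} gives
\[
k\ge s(1-R)-s(s-1)\int_0^{b_s}GF+b_s-s\int_0^{b_s}F+(d+1)\Big(1-s\int_0^1F\Big).
\]
As $k=s+d+2$, this rearranges to $b_s-1\le s\big(A+R+\int_0^{b_s}KF\big)$. By \eqref{eq:crossing}, we get $(s+2)\delta\le(1+f)(A+R)$. Using $1/(1+f)>1/2$ and $1/(1+f)>1-f$, we conclude that
\begin{equation}\label{eq:gain}
A+R>\delta\Big(\frac{s+1}{2}+1-f\Big).
\end{equation}

On the other hand, \eqref{eq:Phis} gives the identity
\[
k(\Phi_s-\Phi_{s+1})=\int_0^{b_s}(sGH^{s-1}+H^s)F+d\int_0^1H^sF+\int_0^{b_s}KH^s-\int_{b_s}^{b_{s+1}}\big((s+1)G+H\big)H^s.
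\]
By \eqref{eq:crossing} and the monotonicity of $H$, the first three terms sum to at least $H(b_s)^s(A+R)$. The median of a gamma distribution is smaller than its mean \citep{chen1986}, so $G(1)<1/2$. On $[b_s,b_{s+1}]$ we thus have $G<1/2$ and $H\le H(b_s)\le1-f$. It follows from \eqref{eq:gain} that
\[
k(\Phi_s-\Phi_{s+1})\ge H(b_s)^s\Big[A+R-\delta\Big(\frac{s+1}{2}+1-f\Big)\Big]>0.
\]
For the last statement, either $\Phi_s>1=\Phi_0$, or repeated use of the first statement gives $\Phi_{k-1}<\Phi_s$.
\end{proof}

The final lemma shows that a nearly correct minimizer makes no errors at all.

\begin{lemma}\label{lem:exact}
Let $\varepsilon_n\to0$. With high probability, every empirical risk minimizer with $\max_j|I_j\triangle I_j^*|\le\varepsilon_nm$ is exact.
\end{lemma}

\begin{proof}
We condition on the row classes, and may assume $|J_u^*|=(1+o(1))n/k$. For any deterministic $\varepsilon_n'\to0$, the following statements hold with high probability, with uniform and deterministic error terms:
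\begin{enumerate}
\item[(a)] If $i\in J_u^*$ and $|I\triangle I_j^*|\le\varepsilon_nm$, then $\|X_i(I)\|_{dn}^2=S_{uj}^2+o(1)$.
\item[(b)] If $l\in I_v^*$ and $|J\triangle J_j^*|\le\varepsilon_n'n$, then the entries $(X_{il})_{i\in J}$ have average $o(1)$ and average square $S_{jv}^2+o(1)$.
\item[(c)] The operator norm satisfies $\|\mathbf{X}\|_{op}^2=O(n+m)$.
\end{enumerate}
In (a), there are $e^{o(m)}$ pairs $(i,I)$, and Bernstein's inequality bounds the probability of any fixed deviation by $2e^{-cm}$ for some $c>0$. The proof of (b) is the same with rows and columns exchanged. Statement (c) is the standard bound for matrices with independent, centered, uniformly sub-Gaussian entries \citep[Theorem 4.4.5]{vershynin2018}.

Consider a minimizer as in the statement. Its risk is at most $1+o(1)$, by (a) applied to the true partition with zero centers. If $J_j$ is nonempty, then $c_j$ is the mean of $X_i(I_j)$ over $i\in J_j$, so $|J_j|\,\|c_j\|_2^2\le\|\mathbf{X}\|_{op}^2$. Let $N=\sum_j|J_j\setminus J_j^*|$. By (a) and (c),
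\[
W(\bI,\bc,\mu_n)=\frac1n\sum_j\sum_{i\in J_j}\|X_i(I_j)\|_{dn}^2-\sum_j\frac{|J_j|\,\|c_j\|_2^2}{n|I_j|}=1+(t-1)\frac Nn+o(1).
\]
Hence $N\le\varepsilon_n'n$ for a deterministic $\varepsilon_n'\to0$, and (b) applies to every $J_j$.

Let $\bar X_{jl}$ be the mean of column $l$ over $J_j$. By (b),
\[
V_{jl}:=\frac1n\sum_{i\in J_j}(X_{il}-\bar X_{jl})^2=\frac{S_{jv(l)}^2}{k}+o(1).
\]
The empirical risk equals $\sum_j\bar V_j$, where $\bar V_j=|I_j|^{-1}\sum_{l\in I_j}V_{jl}=1/k+o(1)$. Suppose that a column $l\in I_j$ has class $h\ne j$. Move it to $I_h$, keep the row groups fixed, and use the column means as centers. The partition stays in $\mathcal{P}_w$, and the cost changes by
\[
\frac{\bar V_j-V_{jl}}{|I_j|-1}+\frac{V_{hl}-\bar V_h}{|I_h|+1}=\frac{-(t-1)+o(1)}{m}<0.
\]
This contradicts optimality, so $I_j=I_j^*$ for all $j$. Finally, (b) gives $\|c_j\|_{dn}=o(1)$. By (a), $\|X_i(I_j)-c_j\|_{dn}=S_{uj}+o(1)$ uniformly over $i\in J_u^*$, so every row is assigned to its own class.
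\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The partitions that define \eqref{eq:Phis} give $\limsup W_w^*(\mu)\le\min_s\Phi_s$. Lemmas \ref{lem:gap} and \ref{lem:arrangement} give the matching lower bound. By Lemma \ref{lem:cascade}, the minimum equals $\min\{1,\Phi_{k,w}(\tau)\}$ and can be attained only at $s=0$ or $s=k-1$. Lemma \ref{lem:uniform} transfers the limit to $W_w^*(\mu_n)$.

Let $\delta_n\to0$. By Lemma \ref{lem:uniform}, there is a deterministic $\delta_n'\to0$ such that, with high probability, the partition of every $\delta_n$-minimizer lies in
\[
\mathcal{N}_n=\{\bI\in\mathcal{P}_w:W(\bI,\mu)\le W_w^*(\mu)+\delta_n'\}.
\]
By Lemmas \ref{lem:gap} and \ref{lem:arrangement}, for large $n$ every member of $\mathcal{N}_n$ has only thin and wide groups, and its number $s$ of thin groups minimizes $\Phi_s$. Members with $s=k-1$ are collapsed. By the second part of Lemma \ref{lem:arrangement}, members with $s=0$ are uniformly within $o(m)$ columns of the true partition. The empirical risk minimizers among them are exact by Lemma \ref{lem:exact}. Only $s=0$ can occur when $\tau>\tau_{k,w}$, and only $s=k-1$ can occur when $\tau<\tau_{k,w}$.
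\end{proof}

\section{Proof of the Growth Result}\label{sec:growth}
With $b=b_{k-1}$, equation \eqref{eq:Phis} can be written as
\begin{equation}\label{eq:balance}
k\big(\Phi_{k,w}(\tau)-1\big)=L-(k-1)\Delta,
\end{equation}
where
\[
L=\int_0^bH^{k-1}-1,\qquad\Delta=\int_0^bG\,(1-H^{k-2})+\int_b^\infty G.
\]
Here $L$ is what collapse costs the one row class that has no thin group, and $\Delta$ is what each of the other classes gains. We prove Theorem \ref{thm:growth} by comparing the two terms.

\begin{proof}[Proof of Theorem \ref{thm:growth}, part 1]
Let $\kappa=(w/2)^{w/2}/\Gamma(1+w/2)$. The density of $Q$ gives
\begin{equation}\label{eq:smallball}
e^{-wy/2}\kappa y^{w/2}\le\Prob(Q\le y)\le\kappa y^{w/2}.
\end{equation}
Fix $C>0$ and let $\tau=Ck^\alpha$, where $\alpha=\frac{2(w+1)}{w(w+2)}$. Since $w\alpha>1$, we have $k\tau^{-w}\to0$. Thus $1-H(y)^{k-2}$ is bounded by, and asymptotic to, $k\kappa\tau^{-w}y^{w/2}$. The term $\int_b^\infty G$ is exponentially small in $t$, because $b\ge t/2$. By dominated convergence,
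\[
\Delta\sim k\kappa\tau^{-w}\int_0^\infty y^{w/2}G=k\kappa\tau^{-w}\,\frac{\E Q^{1+w/2}}{1+w/2}.
\]
Next, we have $b/t\in[1/2,1]$. Rescaling $y$ by $k^{-2/w}$ and using \eqref{eq:smallball} for domination gives
\[
L+1=t\int_0^{b/t}G^{k-1}\sim t\int_0^\infty e^{-k\kappa y^{w/2}}\,dy=\tau^2(k\kappa)^{-2/w}\,\Gamma(1+2/w),
\]
which tends to infinity. As $\alpha(w+2)=2+2/w$, the ratio $L/((k-1)\Delta)$ converges to $(C/C_w)^{w+2}$, where
\begin{equation}\label{eq:Cw}
C_w^{w+2}=\frac{\kappa^{1+2/w}\,\E Q^{1+w/2}}{(1+w/2)\,\Gamma(1+2/w)}.
\end{equation}
Hence \eqref{eq:balance} is eventually positive if $C>C_w$ and eventually negative if $C<C_w$. This proves $\tau_{k,w}\sim C_wk^\alpha$. For $w=1$, we have $\kappa=\sqrt{2/\pi}$ and $\E|Z|^3=2\sqrt{2/\pi}$, so $C_1^3=8/(3\pi^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}, part 2]
An average of $w+1$ squared normal variables is the mean of its $w+1$ leave-one-out averages, each of which has distribution $\chi_w^2/w$. The minima in \eqref{eq:Phi} are concave in each $Q_j$, so $\Phi_{k,w+1}\ge\Phi_{k,w}$ and $\tau_{k,w+1}\le\tau_{k,w}$. As $w\to\infty$, we have $\Phi_{k,w}(\tau)\to(k-1+b)/k>1$ for every $\tau>1$. Thus $\tau_{k,w}\to1$.

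Now fix $\tau>1$, and put $\beta=\log\frac{1+t}{2\tau}$ and $w=\lceil\gamma\log k\rceil$. By monotonicity in $w$, it suffices to show that \eqref{eq:balance} is eventually positive when $\gamma>2/\beta$, and eventually negative when $\gamma$ is slightly smaller than $2/\beta$.

Let $\Lambda(x)=(x-1-\log x)/2$ be the large deviation rate function of $Z^2$. By the Chernoff bound and Cram\'er's theorem, $\Prob(Q>x)$ for $x>1$ and $\Prob(Q\le x)$ for $0<x<1$ are at most $e^{-w\Lambda(x)}$ and equal $e^{-w(\Lambda(x)+o(1))}$. Let $y_*=2t/(1+t)$, so that $1<y_*\le(1+t)/2\le b$. With $\rho=(t-1)/(t+1)$, we have $y_*=1+\rho$ and $y_*/t=1-\rho$. Therefore
\[
\Lambda(y_*)+\Lambda(y_*/t)=\beta,\qquad\Lambda(y_*/t)-\Lambda(y_*)=\tfrac12\log\tfrac{1+\rho}{1-\rho}-\rho>0.
\]
In particular $\Lambda(y_*/t)>\beta/2$, so in both cases we may assume $\gamma\Lambda(y_*/t)>1$. Then $kF(y_*)\to0$, and
\begin{equation}\label{eq:Lbounds}
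\rho-o(1)\le y_*H(y_*)^{k-1}-1\le L\le t.
\end{equation}

Suppose that $\gamma>2/\beta$. Since $1-H^{k-2}\le(k-2)F$,
\[
\Delta\le(k-2)\,\E(Q-tQ_1)_++\E(Q-b)_+.
\]
Use $x_+\le e^{\lambda x}/\lambda$ with $\lambda=w(t-1)/(4t)$. We have
\[
\E e^{\lambda Q}=\Big(\frac{1+t}{2t}\Big)^{-w/2},\qquad\E e^{-\lambda tQ_1}=\Big(\frac{1+t}{2}\Big)^{-w/2},
\]
and the product of these is $e^{-\beta w}$. For large $k$ we also have $e^{-\lambda b}\le((1+t)/2)^{-w/2}$, because $b\to t$ and $(t-1)/2>\log((1+t)/2)$. Hence $(k-1)\Delta\le k^2e^{-\beta w}/\lambda\to0$. By \eqref{eq:Lbounds}, the quantity \eqref{eq:balance} is eventually positive.

Suppose that $\gamma<2/\beta$, and fix a small $\varepsilon>0$. Restrict the first integral in $\Delta$ to $[y_*-\varepsilon,y_*]$. Since $kF(y_*-\varepsilon)\to0$,
\[
(k-1)\Delta\ge(1-o(1))\,\varepsilon k^2G(y_*)F(y_*-\varepsilon)=k^{\,2-\gamma[\Lambda(y_*)+\Lambda((y_*-\varepsilon)/t)]+o(1)}.
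\]
The bracket tends to $\beta$ as $\varepsilon\to0$, so the right side tends to infinity when $\varepsilon$ is small enough. By \eqref{eq:Lbounds}, the quantity \eqref{eq:balance} is eventually negative.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have determined when the normalized clustering risk recovers biclusters of low variance. With known row classes, the true column partition is optimal for every $\tau>1$ \citep{fraiman2021}. With unknown row classes, the ratio must exceed a threshold of order $k^{4/3}$, and below the threshold the column partition collapses completely. A minimum group size of order $\log k$ restores exact recovery, and this size does not need to grow with $n$ or $m$.

These results are compatible with the good empirical performance of alternating $k$-means. Statements (a) and (b) in the proof of Lemma \ref{lem:exact}, together with their transposes, show that the true biclustering is a fixed point of the row and column updates with high probability, for every $\tau>1$. Below the threshold, this fixed point has a strictly larger risk than the collapsed solution. In that range, the algorithm can succeed only by missing the global minimum, and a search that found the global minimum would return the wrong biclusters. This suggests imposing a minimum group size whenever the outputs of different runs are compared by their risk.

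Our theorems are asymptotic, and the limit in $k$ in Theorem \ref{thm:growth} is taken after the limit in $n$ and $m$. We have not analyzed the penalized loss of \citet{fraiman2020}. For unequal class proportions or general means, Theorem \ref{thm:structure} still restricts the shape of the minimizer, but we do not know the exact threshold or whether a partial collapse can be optimal.

\end{document}
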